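\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{method}{Method}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ht}{\mathcal{H}_\theta}
\newcommand{\Lt}{\mathcal{L}_\theta}

\title{A Short Residual-Based Convergence Proof of the Relaxed Normal
$S$-Iteration for Generalized Absolute Value Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Sengar, Kumar and Deepmala on the
relaxed maximum-based normal $S$-iteration method (RMNSI) for generalized
absolute value equations. The residual is estimated in place of the error, so
the existence of a solution and the convergence of the method follow from one
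inequality. A second observation gives both uniqueness and the lower bound in
the formula for the convergence factor. The Perron--Frobenius theorem,
fixed-point theorems, weighted norms and auxiliary iterations are all avoided.
The same argument also yields a weaker convergence condition, which covers test
problems whose fixed-point operator is not a contraction in any norm.
\end{abstract}

\noindent\textbf{Keywords:} Generalized absolute value equations; Normal
$S$-iteration; Residual; Spectral radius; Global convergence

\section{Introduction}\label{sec1}

Given $A,B\in\R^{n\times n}$ and $b\in\R^n$, the generalized absolute value
equation (GAVE), which goes back to Rohn \cite{Rohn}, asks for $x\in\R^n$ with
\begin{equation}\label{eq:GAVE}
  Ax-B|x|=b,
\end{equation}
the absolute value being taken entry by entry. The choice $B=I_n$ gives the
standard absolute value equation. Much of the interest in these equations comes
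from the fact that linear complementarity problems can be written in this form
\cite{MM}.

Several fixed-point methods for GAVE~\eqref{eq:GAVE} are governed by the
spectral radius of a non-negative matrix. Rohn et al.~\cite{RHF} treated the
Picard iteration under the condition $\rho(|A^{-1}B|)<1$. Wu et al.~\cite{WHL}
expressed $|x|$ through $\max\{0,x\}$ and proved that the resulting
maximum-based iterations converge under a similar condition, assuming that a
solution exists. Behind such conditions lies Perov's theorem on component-wise
contractions \cite{Perov} (see also \cite[Section~13.1]{OR}), which can be
reduced to Banach's contraction principle \cite{Savic}.

Recently, Sengar et al.~\cite{SKD} combined the maximum-based operator with the
normal $S$-iteration of Sahu \cite{Sahu}, also called the Picard--Mann hybrid
process \cite{Khan}, to obtain RMNSI. Their main result
\cite[Theorem~4.1]{SKD} evaluates a spectral radius $\chi_\theta$ and shows that
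$\chi_\theta<1$ implies unique solvability and global convergence. Its proof
estimates the error $x^{(k)}-x^*$, so the solution $x^*$ has to be constructed
beforehand. This is done with a second iteration, which needs its own
convergence proof.

The residual, unlike the error, is defined before any solution is known. This
note uses that fact to make the following contributions.
\begin{enumerate}
\item The theorem of \cite{SKD} is proved in full from two elementary
observations. Only the RMNSI sequence is examined, and its limit supplies the
solution.
\item The same argument gives a weaker sufficient condition. It proves global
convergence for two test problems of \cite{SKD} that had only a local guarantee
there.
\end{enumerate}

Both observations adapt classical devices. Passing from an eigenvector $z$ to
$|z|$ is familiar from Wielandt's treatment of non-negative matrices
\cite{Wielandt}. The residual inequality is a component-wise, over-relaxed form
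of the usual proof that a Mann step does not increase the residual of a
non-expansive map; see Ishikawa \cite{Ishikawa}. The Lipschitz bound
\eqref{eq:lip} below is from \cite{WHL}. The identity \eqref{eq:r}, the
polynomial $p$, and the bounds $\chi_\theta\le p(\eta)$ and $p(1)\ge1$ appear in
\cite{SKD}. All of these are proved again here. What is new is their combination
into a shorter proof.

Section~\ref{sec2} fixes the notation and Section~\ref{sec3} writes the method
in terms of the residual. The proofs are in Section~\ref{sec4}, followed by an
example in Section~\ref{sec5} and conclusions in Section~\ref{sec6}.

\section{Preliminaries}\label{sec2}

Inequalities, maxima and absolute values of vectors and matrices are taken entry
by entry, so that $|Gz|\le|G||z|$ for real or complex $z$. We write $\rho(G)$
for the spectral radius of $G$, and $I_n$ and $O_n$ for the identity and zero
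matrices. The only result we quote is the existence of the Jordan form of a
square matrix \cite[Section~3.1]{HJ}. It is triangular, and it has the following
familiar consequence.

\begin{lemma}\label{lem:powers}
If $G\in\R^{n\times n}$ and $q>\rho(G)$, then $q^{-k}G^k\to O_n$ as
$k\to\infty$.
\end{lemma}

\begin{proof}
By the Jordan form, for $k\ge n$ each entry of $G^k$ is a fixed linear
combination of terms $k^j\lambda^k$ with $0\le j<n$ and $|\lambda|\le\rho(G)$.
\end{proof}

\section{The relaxed maximum-based normal $S$-iteration method for GAVE}
\label{sec3}

Let $C=A+B$ be non-singular, and put
\[
  T(x)=C^{-1}\bigl(2B\max\{0,x\}+b\bigr),\qquad \K=2|C^{-1}B|.
\]
The scalar function $\max\{0,t\}$ is $1$-Lipschitz, and therefore
\begin{equation}\label{eq:lip}
  |T(x)-T(y)|\le\K|x-y|,\qquad x,y\in\R^n.
\end{equation}
Since $2\max\{0,x\}=x+|x|$, the residual of $T$ is
\begin{equation}\label{eq:r}
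  r(x):=x-T(x)=C^{-1}\bigl(Ax-B|x|-b\bigr).
\end{equation}
Thus $r$ is continuous, and its zeros are exactly the solutions of
GAVE~\eqref{eq:GAVE}.

\begin{method}[RMNSI \cite{SKD}]\label{method}
Fix $\theta\ge0$ and $x^{(0)}\in\R^n$. For $k\ge0$, set
\[
  y^{(k)}=(1-\theta)x^{(k)}+\theta T(x^{(k)}),\qquad x^{(k+1)}=T(y^{(k)}).
\]
\end{method}

In terms of $r$, the two stages are the same step, taken with lengths $\theta$
and $1$:
\begin{equation}\label{eq:steps}
  y^{(k)}=x^{(k)}-\theta\,r(x^{(k)}),\qquad x^{(k+1)}=y^{(k)}-r(y^{(k)}).
\end{equation}

\section{Convergence analysis}\label{sec4}

We first prove the main theorem and compare the proof with the earlier ones. We
then weaken the convergence condition.

\begin{theorem}[{\cite[Theorem~4.1]{SKD}}]\label{thm:main}
For $\theta\ge0$ and non-singular $C=A+B$, put
\[
  \K=2|C^{-1}B|,\qquad \eta=\rho(\K),\qquad
  \Ht=|1-\theta|\K+\theta\K^2,\qquad \chi_\theta=\rho(\Ht).
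\]
Then $\chi_\theta=\eta(|1-\theta|+\theta\eta)$. If $\chi_\theta<1$, then
GAVE~\eqref{eq:GAVE} has exactly one solution, and Method~\ref{method} converges
to it from every $x^{(0)}\in\R^n$.
\end{theorem}

\begin{proof}
\emph{The formula and uniqueness.} Let $p(t)=|1-\theta|t+\theta t^2$, so that
$\Ht=p(\K)$. For $s\ge0$ and non-zero $z\in\mathbb{C}^n$,
\begin{equation}\label{eq:first}
  \K|z|\ge s|z|\quad\Longrightarrow\quad\chi_\theta\ge p(s).
\end{equation}
Indeed, $\K$ and the coefficients of $p$ are non-negative, so
$\Ht^k|z|\ge p(s)^k|z|$ for all $k$. If $p(s)>\chi_\theta$,
Lemma~\ref{lem:powers} would force $z=0$.

An eigenvector $z$ of $\K$ whose eigenvalue has modulus $\eta$ satisfies
$\K|z|\ge|\K z|=\eta|z|$, so $\chi_\theta\ge p(\eta)$. Conversely, a triangular
form of $\K$ shows that each eigenvalue of $\Ht$ is $p(\lambda)$ with
$|\lambda|\le\eta$, so $\chi_\theta\le p(\eta)$. This proves the formula.

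The difference $z$ of two distinct solutions would satisfy $\K|z|\ge|z|$ by
\eqref{eq:lip}, and \eqref{eq:first} would give
$\chi_\theta\ge p(1)=|1-\theta|+\theta\ge1$. This proves uniqueness when
$\chi_\theta<1$.

\smallskip
\emph{Existence and convergence.} If $y=x-\alpha r(x)$ with $\alpha\ge0$, then
by \eqref{eq:r} and \eqref{eq:lip},
\begin{equation}\label{eq:second}
  |r(y)|=\bigl|(1-\alpha)r(x)+T(x)-T(y)\bigr|
  \le\bigl(|1-\alpha|I_n+\alpha\K\bigr)|r(x)|.
\end{equation}
Applying this to the two steps \eqref{eq:steps} gives
\begin{equation}\label{eq:decay}
  |r(x^{(k+1)})|\le\K|r(y^{(k)})|\le\Ht|r(x^{(k)})|.
\end{equation}
Let $\chi_\theta<q<1$. By Lemma~\ref{lem:powers},
$|r(x^{(k)})|\le\Ht^k|r(x^{(0)})|=O(q^k)$, and then $r(y^{(k)})=O(q^k)$ by
\eqref{eq:second}. The increments
$x^{(k+1)}-x^{(k)}=-\theta r(x^{(k)})-r(y^{(k)})$ are therefore summable. Hence
$x^{(k)}$ converges to some $x^*$, and $r(x^*)=\lim r(x^{(k)})=0$, so $x^*$
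solves GAVE~\eqref{eq:GAVE}.
\end{proof}

\begin{remark}
The proof in \cite{SKD} has five stages. It obtains the formula from the
Perron--Frobenius theorem, deduces $\eta<1$, shows through the series for
$(I_n-\K)^{-1}$ that the auxiliary sequence $z^{(k+1)}=T(z^{(k)})$ is Cauchy,
proves uniqueness by a further limit, and finally estimates the error of RMNSI.
The third and fourth stages can be delegated to Perov's theorem, or to Banach's
theorem after a weighted norm has been constructed. The auxiliary iteration then
sits inside the quoted theorem, and the other three stages remain.

In the proof above, \eqref{eq:first} replaces both the Perron--Frobenius theorem
and the separate uniqueness argument. Inequality~\eqref{eq:second} takes the
place of the error estimate and gives existence as well. The second and third
stages disappear.
\end{remark}

\begin{remark}
Summing the increments from $k$ onwards gives $x^{(k)}-x^*=O(q^k)$ for every
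$q\in(\chi_\theta,1)$, so the convergence is $R$-linear. Moreover,
\eqref{eq:decay} directly controls $Ax^{(k)}-B|x^{(k)}|-b=Cr(x^{(k)})$, the
quantity tested by the stopping rule in \cite{SKD}.
\end{remark}

The rest of the paper is not needed for Theorem~\ref{thm:main}. Since the proof
never uses the convergence of the iterates of $T$, it extends to some problems
with $\eta>1$. It is enough to keep the cancellation on the diagonal in
\eqref{eq:second}. For the averaged map $(1-\theta)x+\theta T(x)$ alone,
cancellation of this kind was exploited by Jafarpour et al.~\cite{JDPB} in the
setting of implicit neural networks.

\begin{theorem}\label{thm:weaker}
For $\theta\ge0$ and non-singular $C=A+B$, write $M=2C^{-1}B=(m_{ij})$, and
define $\Lt=(\ell_{ij})$ by
\[
  \ell_{ii}=\max\{|1-\theta|,\,|1-\theta+\theta m_{ii}|\},\qquad
  \ell_{ij}=\theta|m_{ij}|\quad(i\ne j).
\]
If $\rho(\K\Lt)<1$, then GAVE~\eqref{eq:GAVE} has exactly one solution, and
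Method~\ref{method} converges to it from every $x^{(0)}\in\R^n$. This condition
holds whenever $\chi_\theta<1$.
\end{theorem}

\begin{proof}
The difference quotients of $\max\{0,t\}$ lie in $[0,1]$. Hence, for any $x,y$,
we have $T(x)-T(y)=MD(x-y)$ with a diagonal matrix $D$ whose entries lie in
$[0,1]$. Since $d\mapsto|1-\theta+\theta m_{ii}d|$ is convex, every such $D$
satisfies
\[
  |(1-\theta)I_n+\theta MD|\le\Lt.
\]
The equality in \eqref{eq:second} now gives
$|r(y^{(k)})|\le\Lt|r(x^{(k)})|$. Thus \eqref{eq:decay} holds with $\K\Lt$ in
place of $\Ht$, and $x^{(k)}$ converges to a solution exactly as before.

The difference $z$ of two solutions satisfies
$z=MDz=((1-\theta)I_n+\theta MD)z$ for some $D$ as above. Therefore
$|z|\le\K|z|\le\K\Lt|z|$, and $|z|\le(\K\Lt)^k|z|\to0$.

Finally, $\Lt\le|1-\theta|I_n+\theta\K$. If $\chi_\theta<1$, then
$O_n\le(\K\Lt)^k\le\Ht^k\to O_n$, and so $\rho(\K\Lt)<1$.
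\end{proof}

\section{Numerical example}\label{sec5}

The following example, which can be checked by hand, shows that the condition of
Theorem~\ref{thm:weaker} is strictly weaker.

\begin{example}[{\cite[Examples~5.4 and~5.5]{SKD}, with $\mu=2$}]
Let $N$ be the adjacency matrix of the $m\times m$ grid, let $n=m^2$, and take
\[
  A=10.8I_n-N,\qquad B=N-1.2I_n,\qquad\theta=0.7.
\]
Then $C=9.6I_n$ and
\[
  M=-\tfrac14I_n+\tfrac5{24}N,\qquad
  \K=\tfrac14I_n+\tfrac5{24}N,\qquad
  \Lt=\tfrac3{10}I_n+\tfrac7{48}N.
\]
\end{example}

The extreme eigenvalues of $N$ are $\pm4\cos\frac{\pi}{m+1}$, so
$\eta=\frac14+\frac56\cos\frac{\pi}{m+1}$. This exceeds $1$ for all the sizes
$m\ge10$ tested in \cite{SKD}. For these sizes Theorem~\ref{thm:main} does not
apply, and \cite[Table~1]{SKD} records only the local condition for $m=10$. In
fact $T$ is not a contraction in any norm, because on the positive orthant it is
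affine and its linear part $M$ has the eigenvalue $-\eta$. On the other hand,
the row sums of $N$ are at most $4$, so
\[
  \rho(\K\Lt)\le\|\K\|_\infty\|\Lt\|_\infty
  \le\frac{13}{12}\cdot\frac{53}{60}=\frac{689}{720}<1.
\]
By Theorem~\ref{thm:weaker}, RMNSI converges for every $m$, every $b$ and every
initial vector. This agrees with the runs reported in \cite{SKD}.

\section{Conclusions and future directions}\label{sec6}

The global convergence theorem for RMNSI has been derived from the implication
\eqref{eq:first} and the residual inequality \eqref{eq:second}. Two conclusions
follow.
\begin{enumerate}
\item Solvability needs no separate proof, since the RMNSI iterates construct
the solution.
\item The argument needs only a bound on the residual over a full iteration, so
it can apply when $T$ itself is not a contraction.
\end{enumerate}
The condition of Theorem~\ref{thm:weaker} still ignores the signs of the
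off-diagonal entries of $M$. Whether these signs can be used in an equally
simple global test is left open.

\end{document}
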